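\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\An}{\mathrm{An}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\dpw}{\mathrm{dpw}}

\title{Optimally Competitive Experiment Design\\ in Linear non-Gaussian Cyclic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many single-variable interventions are needed to identify a linear non-Gaussian structural equation model with cycles. The targets must meet every cycle of the true graph. Its feedback vertex number $\tau$ is therefore a lower bound, even for an experimenter who already knows the answer. Recent simulations suggest that this bound can be approached without knowing the graph. We prove that it can, on every graph, and we determine the price. An adaptive policy identifies any model on $n$ variables with at most $3\tau\log_2 n+1$ interventions, and there are equivalence classes on which every policy needs $\Omega(\tau\log(n/\tau))$. The optimal competitive ratio is thus $\Theta(\log n)$, and it is attained in time $n^{O(\tau)}$. A second policy runs in polynomial time for all $\tau$ and uses $O(\tau^4\log^{5.5}n)$ interventions, however large the equivalence class is. In contrast, the existing greedy policy can use $\Omega(n)$ interventions when $\tau=1$. We also obtain a polynomial-time $O(\log^{3/2}n)$-approximation to the Bayes-optimal policy for every prior that factorizes over the structural equations.
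\end{abstract}

\section{Introduction}

Feedback is common in biological, economic and engineered systems, and it limits what passive observation can reveal. A linear model with non-Gaussian noise is identifiable from observational data if its graph is acyclic \cite{shimizu}. When there are cycles, the data still determine the structural equations, but not which equation governs which variable \cite{lacerda}. Experiments must settle this assignment, and since they are costly, their number matters.

Sharifian, Salehkaleybar and Kiyavash \cite{ssk} gave this task a combinatorial form. The candidate models are the perfect matchings of a known bipartite graph, and an intervention on a variable discloses its partner in the true matching. They proved that, for a fixed budget, a greedy policy eliminates a $1-1/e$ fraction of the best possible expected number of candidates. This guarantee concerns the first few experiments and does not say when identification is complete. For that question they turned to simulations on random graphs, where the greedy policy stayed close to the size $\tau$ of a minimum feedback vertex set (FVS) of the true graph.

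The number $\tau$ is the strongest benchmark available, since it is the cost of confirming a correct guess. It is also hard to compete with. It depends on the hidden graph, and within one equivalence class it can range from $1$ to $\Omega(n)$. We determine how closely it can be approached. Our contributions are the following.

\begin{itemize}
\item We give a deterministic policy that sees only the observational equivalence class and identifies every model with at most $3\tau\log_2 n+1$ interventions. A version with $O(\tau\log n)$ interventions runs in time $n^{O(\tau)}$ (Section~\ref{sec:main}).
\item We give a polynomial-time policy that uses $O(\tau^4\log^{5.5}n)$ interventions. A system whose loops all pass through polylogarithmically many variables can thus be identified efficiently with polylogarithmically many experiments, without knowing those variables (Section~\ref{sec:poly}).
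\item We show that $\Omega(\tau\log(n/\tau))$ interventions can be necessary, so the optimal competitive ratio is $\Theta(\log n)$. The ratio of the greedy policy, and of every non-adaptive design, is $\Omega(n)$ (Section~\ref{sec:lower}).
\item For priors that factorize over the equations, we approximate the optimal expected number of interventions within $O(\log^{3/2}n)$ in polynomial time (Section~\ref{sec:ext}).
\end{itemize}

\section{Related Work}

Lacerda et al.\ \cite{lacerda} used independent component analysis (ICA) to recover the equivalence class of a linear non-Gaussian cyclic model. Recent observational work treats the condensation graph \cite{madaleno} and latent variables \cite{dai}. Experiments for cyclic models were studied in \cite{hyttinen} for linear systems with confounding, and in \cite{mokhtarian} for general mechanisms with multi-variable interventions. Our setting is that of \cite{ssk}. We know of no earlier upper bound in terms of $\tau$ for it.

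For acyclic graphs known up to Markov equivalence, Squires et al.\ \cite{squires} compared the cost of finding the true graph with the cost of verifying it. Choo, Shiragur and Bhattacharyya \cite{csb} proved that the optimal ratio is $\Theta(\log n)$, using clique separators for the upper bound and a path for the lower bound. Our main theorem is the cyclic counterpart of theirs, and it borrows the plan of recursing on separators. Two features of the acyclic case are missing here. There, verification costs within a class differ by a factor of at most two \cite{cgb}. Moreover, the separator is a small known set of variables, whereas ours is a small \emph{hidden} set of matching edges that must itself be located.

To locate it we use weighted halving \cite{littlestone,lw}. General halving bounds for query learning \cite{hegedus} multiply a certificate size by the logarithm of the number of candidates, and that logarithm can be linear in $n$ when $\tau=1$. Charging the cuts of a recursion to a feedback set goes back to Leighton and Rao \cite{lr}. In matching theory, $\tau$ is the forcing number of the true matching \cite{hkz}, and the acyclic matchings of Section~\ref{sec:poly} are the uniquely restricted matchings of \cite{ghl}. Lemma~\ref{lem:width} is in the spirit of \cite{hrw}, where the width of a bipartite graph is related to the widths of the digraphs defined by its perfect matchings.

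\section{Preliminaries and Problem Formulation}\label{sec:prelim}

Let $\mathbf x=W\mathbf x+\mathbf e$ be a linear model on the variables $[n]$. Its graph $G^*$ has an edge $u\to v$ when $W_{vu}\neq0$. A perfect intervention on $v$ replaces the equation of $v$ by a fresh independent noise.

\begin{assumption}\label{ass}
The diagonal of $W$ is zero. In the observational model and after each single-variable intervention, the system of equations is invertible, the noises are independent, and at most one noise is Gaussian. The resulting distributions are available exactly.
\end{assumption}

We use the model only through the following result.

\begin{proposition}[{\cite{lacerda}; \cite[Section 4.2 and Proposition 5.1]{ssk}}]\label{prop:model}
Under Assumption~\ref{ass}, the observational distribution determines the rows of $I-W$ up to order and scale. The models that fit it correspond to the bijections that assign to each variable $v$ a row whose $v$-th entry is nonzero. An intervention on $v$ reveals the row assigned to $v$ in the true model.
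\end{proposition}

For a row $r$, let $\Gamma(r)\subseteq[n]$ be the set of variables that appear in it, and put $\Gamma(R)=\bigcup_{r\in R}\Gamma(r)$. The bijections above are the \emph{perfect matchings} $M$, with $v\in\Gamma(M(v))$ for all $v$. They form the class $\Omega$. The graph $G_M$ has an edge $u\to v$ when $u\neq v$ and $u\in\Gamma(M(v))$. The true matching is $M^*$, so $G^*=G_{M^*}$, and the \emph{answer} to an intervention on $v$ is $M^*(v)$.

A policy chooses each target from the rows and the earlier answers. It \emph{identifies} the model if it stops only when a single member of $\Omega$ agrees with all answers. Randomized policies must also meet this requirement on every run. Answers are remembered, so no policy needs more than $n$ interventions.

An FVS of a digraph is a set of vertices that meets every directed cycle. We write $\tau(M)$ for the least size of an FVS of $G_M$, and $\tau=\tau(M^*)$. The lower bound in the next statement is the benchmark used in \cite{ssk}.\footnote{Proofs are collected in the supplementary material.}

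\begin{proposition}\label{prop:verify}
The members of $\Omega$ are in bijection with the collections of vertex-disjoint cycles of $G^*$. The answers on a set $S$ determine $M^*$ if and only if $S$ is an FVS of $G^*$.
\end{proposition}

In particular, $\tau=0$ exactly when $|\Omega|=1$, and then no experiment is needed. We assume $\tau\ge1$ from now on.

\begin{definition}[Competitive Ratio]
The competitive ratio of a policy is the maximum, over all models on $n$ variables with $\tau\geq 1$, of its expected number of interventions divided by $\tau$.
\end{definition}

\section{An Optimally Competitive Policy}\label{sec:main}

The policy splits the problem into two independent halves and recurses. We first describe where to split, and then how to pay for it.

\subsection{Blocks and Cuts}

\begin{definition}[Block and Cut]
A \emph{block} is a pair $(P,Q)$ of a set of rows and a set of variables for which $M^*(Q)=P$ is known. Its size is $m=|P|=|Q|$. A \emph{cut} of the block is a pair $R\subseteq P$, $C\subseteq Q$ with $\Gamma(R)\cap Q\subseteq C$. The \emph{excess} of the cut is $|C|-|R|$. The cut is \emph{balanced} if $|R|\le m/2\le|C|$.
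\end{definition}

Every row of $R$ is assigned to a variable of $C$. The excess therefore counts the variables of $C$ that are assigned outside $R$, whichever matching is the true one. Once these variables are found, the block falls apart.

\begin{lemma}\label{lem:cut}
Suppose that a perfect matching of a block has a graph with an FVS of size $k\ge1$. Then the block has a balanced cut of excess $k$.
\end{lemma}

The few variables assigned outside $R$ may be hidden anywhere in $C$. The next lemma shows that we can look for them in such a way that each miss is informative.

\begin{lemma}\label{lem:pigeon}
If $|C|>|R|$, then for every random perfect matching $M$ there is a variable $v\in C$ such that $\Pr[M(v)=r]\le1/2$ for all $r\in R$.
\end{lemma}

\subsection{The Policy and Its Guarantee}

Fix a distribution $\mu$ on $\Omega$ with full support. It is a design parameter, and we do not assume that $M^*$ is drawn from it. Let $p(v,r)$ be the probability under $\mu$ that $M(v)=r$, given all answers so far. Algorithm~\ref{alg:main} starts from the block of all rows and all variables.

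\begin{algorithm}[h]
\caption{\textsc{Resolve}$(P,Q)$}\label{alg:main}
\begin{algorithmic}[1]
\State If the block has a unique perfect matching, record it and \textbf{return}
\State Choose a balanced cut $(R,C)$ of least excess
\While{$|C|>|R|$}
\State Intervene on a variable $v\in C$ with $p(v,r)\le1/2$ for all $r\in R$
\State Remove $v$ from $C$ and $Q$; remove $M^*(v)$ from $P$, and from $R$ if it lies there
\EndWhile
\State Call \textsc{Resolve}$(R,C)$ and \textsc{Resolve}$(P\setminus R,\,Q\setminus C)$
\end{algorithmic}
\end{algorithm}

An answer inside $R$ at least halves the remaining $\mu$-mass, and an answer outside $R$ lowers the excess by one. The cost of information and the cost of verification therefore add.

\begin{theorem}\label{thm:prior}
For every $\mu$ and every $M^*\in\Omega$, Algorithm~\ref{alg:main} identifies $M^*$ with at most
\[
\log_2\frac1{\mu(M^*)}+\tau\log_2 n
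\]
interventions.
\end{theorem}

A matching with $\tau(M)=k$ is determined by $k$ of its edges, so there are few such matchings. Favoring them makes the first term comparable to the second.

\begin{theorem}\label{thm:main}
Let $N\le n^2$ be the number of nonzero entries of $I-W$, and let $\mu(M)\propto N^{-\tau(M)}$. Then Algorithm~\ref{alg:main} identifies every model with at most
\[
\tau\log_2(nN)+1\;\le\;3\tau\log_2n+1
\]
interventions. A deterministic variant uses $O(\tau\log n)$ interventions and runs in time $n^{O(\tau)}$. Neither policy is given $\tau$.
\end{theorem}

\section{A Polynomial-Time Policy}\label{sec:poly}

The variant in Theorem~\ref{thm:main} enumerates the models with a small FVS, which takes polynomial time only for bounded $\tau$. Sampling uniformly from $\Omega$ is no substitute, because these models can be an exponentially small fraction of the class. We now dispense with counting altogether.

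\begin{theorem}\label{thm:poly}
There is a randomized policy, running in time polynomial in $n$, that identifies every model with $O(\tau^4\log^{5.5}n)$ interventions in expectation. It is not given $\tau$.
\end{theorem}

\subsection{Sweeping the Equations}

A \emph{directed path decomposition} of a digraph is a sequence of vertex sets, called bags, with two properties. Each vertex lies in a nonempty interval of consecutive bags. For each edge $u\to v$, some bag containing $u$ comes no later than some bag containing $v$. The width is the size of the largest bag, and $\dpw$ denotes the least possible width. Although $\tau(M)$ varies widely over $\Omega$, a single member with a small FVS bounds the width of all members.

\begin{lemma}\label{lem:width}
For every $M\in\Omega$ we have $\dpw(G_M)\le\tau+1$. Conversely, a directed path decomposition of $G_M$ of width $w$ yields, in polynomial time, an ordering $r_1,\dots,r_n$ of the rows with $|\Gamma(\{r_1,\dots,r_j\})|\le j+w$ for all $j$.
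\end{lemma}

We may therefore apply the approximation algorithm of \cite{kkk} to an arbitrary member of the class, and get such an ordering with $w=O(\tau\log^{3/2}n)$. The policy moves along this ordering in long stretches. It ends a stretch only when the stretch provably contains a cycle of $G^*$, which can happen at most $\tau$ times.

\subsection{Resolving an Acyclic Stretch}

Call a set $R$ of rows \emph{acyclic} if the variables that $M^*$ assigns to $R$ induce an acyclic subgraph of $G^*$. The main step is the following.

\begin{theorem}\label{thm:acyclic}
There is a deterministic polynomial-time procedure that takes a cut $(R,C)$ of excess at most $w$ and performs $O(w^2(w+\log n))$ interventions. It either finds the true variable of every row of $R$ or reports failure. It never fails when $R$ is acyclic.
\end{theorem}

The procedure keeps a tentative matching of $R$ whose graph is acyclic. At most $w$ variables of $C$ are left unmatched, and we call them roots. We show that each variable that is truly assigned outside $R$ is reached from some root through exactly one of its children. A weighted vote among the candidates then predicts the row of one root, in such a way that a wrong prediction shrinks a potential. Most predictions are adopted without an experiment. When two of them give the same row to different variables, one is wrong, and two interventions expose it.

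\section{Lower Bounds}\label{sec:lower}

\subsection{The Logarithmic Factor Is Necessary}

\begin{theorem}\label{thm:lower}
For all $1\le k\le n/3$ there is an equivalence class on $n$ variables in which every member has feedback vertex number $k$, and on which every policy needs at least
\[
k\bigl(\lfloor\log_2(n/k)\rfloor-2\bigr)
\]
interventions in expectation for a uniformly random member. For $k=1$, every non-adaptive design that identifies all members has at least $\lfloor n/2\rfloor$ targets.
\end{theorem}

With Theorem~\ref{thm:main}, this places the optimal competitive ratio between $\log_2n-3$ and $3\log_2n+1$. It also shows that the bound $O(\tau\log n)$ is tight whenever $\tau\le n^{1-\varepsilon}$, for fixed $\varepsilon>0$.

\subsection{The Greedy Policy}

The greedy policy of \cite{ssk} maximizes the normalized benefit $\sum_r p(v,r)(1-p(v,r))$, with $p$ computed from the uniform distribution on the remaining class. Its closeness to $\tau$ on random graphs does not carry over to all graphs.

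\begin{theorem}\label{thm:greedy}
For every $n=3L+1\geq 4$ there is a model with $\tau=1$ on which the greedy policy performs at least $(n-1)/6$ interventions. This remains true if the normalized benefits are estimated with additive error at most $1/80$.
\end{theorem}

\section{Extensions}\label{sec:ext}

\subsection{Bayesian Experiment Design}

Domain knowledge often says how plausible each equation is for each variable. Positive rational scores $\theta(v,r)$ of this kind define the \emph{factorized prior} $\mu(M)\propto\prod_v\theta(v,M(v))$. The uniform prior is a special case. For these priors, an approximate version of Algorithm~\ref{alg:main} is efficient.

\begin{theorem}\label{thm:bayes}
For every factorized prior $\mu$, a randomized polynomial-time policy identifies each $M^*$ with $O\bigl(\log(1/\mu(M^*))+\tau\log^{3/2}n\bigr)$ interventions in expectation. When $M^*\sim\mu$, its expected cost is within a factor $O(\log^{3/2}n)$ of that of the best policy.
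\end{theorem}

\subsection{Other Model Classes}

Linearity and non-Gaussianity enter only through Proposition~\ref{prop:model}. Our upper bounds thus hold in any setting where the equations and their supports are known up to labeling, and where an intervention reveals the equation of its target.

\section{Conclusion}

The feedback vertex number governs the cost of identifying a linear non-Gaussian cyclic model on every instance. Not knowing the graph costs a factor $\Theta(\log n)$ in the worst case, and a number of interventions polynomial in $\tau$ and $\log n$ can be chosen in polynomial time. These results assume exact ICA.

We have not obtained the optimal ratio and polynomial time together. The targets of any policy form an FVS, so this would give an $O(\log n)$-approximation for directed FVS, whereas the best ratio we know of is $O(\log n\log\log n)$ \cite{seymour,enss}. Whether a polynomial-time policy can use $\tau\log^{O(1)}n$ interventions remains open.

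\appendix
\section*{\LARGE Supplementary Material}

\section{Proofs of Sections \ref{sec:prelim} and \ref{sec:main}}

\subsection{Proof of Proposition \ref{prop:verify}}

Name each row after its true variable, so that $M^*$ is the identity. For $u\ne v$ we then have $u\in\Gamma(v)$ exactly when $u\to v$ is an edge of $G^*$. A perfect matching is therefore a permutation whose nontrivial cycles are directed cycles of $G^*$, and every such permutation is a perfect matching. It agrees with $M^*$ on $S$ exactly when these cycles avoid $S$. So $M^*$ is the only matching with the given answers on $S$ if and only if every cycle of $G^*$ meets $S$. \qed

The same argument applies with any matching in place of $M^*$, and inside any block. In particular, a perfect matching is unique if and only if its graph is acyclic. Uniqueness can thus be tested in polynomial time.

\subsection{Proof of Lemma \ref{lem:cut}}

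Let $M$ be the matching and $S$ the FVS. Let $A$ consist of the first $\lfloor(m-k)/2\rfloor$ vertices in a topological order of $G_M-S$. Every parent of a vertex of $A$ within the block lies in $A\cup S$. Hence $R=M(A)$ and $C=A\cup S$ form a cut of excess $k$. It is balanced, because $|R|\le m/2$ and $|C|\ge(m-k-1)/2+k\ge m/2$. \qed

\subsection{Proof of Lemma \ref{lem:pigeon}}

Suppose that each $v\in C$ has a row $r_v\in R$ with $\Pr[M(v)=r_v]>1/2$. Since $|C|>|R|$, there are $u\neq v$ with $r_u=r_v$. The events $M(u)=r_u$ and $M(v)=r_v$ are then disjoint, and both have probability above $1/2$. This is impossible. \qed

\subsection{Proof of Theorem \ref{thm:prior}}

\paragraph{Correctness.} Lemma~\ref{lem:pigeon} provides the target in line~4. Removing a variable together with its true row leaves a block $(P,Q)$ with a cut $(R,C)$. When the loop ends, every row of $R$ is assigned to a variable of $C$ and $|C|=|R|$. Thus $M^*(C)=R$, and both recursive calls are made on blocks. During the loop, $R$ can only shrink and $Q\setminus C$ does not change. Both new blocks therefore have size at most $m/2$.

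\paragraph{Answers inside $R$.} Consider the $\mu$-mass of the matchings that agree with all answers so far. It starts at $1$, never increases, and never falls below $\mu(M^*)$. An answer $r\in R$ multiplies it by $p(v,r)\le1/2$. Over the whole execution there are at most $\log_2(1/\mu(M^*))$ such answers.

\paragraph{Answers outside $R$.} Such an answer lowers $|C|-|R|$ by one, while an answer inside $R$ leaves it unchanged. Their number in one call is therefore the excess of the chosen cut.

Fix a minimum FVS $S^*$ of $G^*$. If a call on $(P,Q)$ reaches line~2, then $G^*[Q]$ has a cycle, and $S^*\cap Q$ is a nonempty FVS of $G^*[Q]$. By Lemma~\ref{lem:cut}, the chosen cut has excess at most $|S^*\cap Q|$. The calls at one depth of the recursion have disjoint sets $Q$, so their excesses sum to at most $\tau$. A block at depth $d\geq 0$ has size at most $n/2^d$, and it is cut only if its size is at least $2$. Hence at most $\log_2n$ depths contribute. Adding the two counts gives the bound. \qed

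\subsection{Proof of Theorem \ref{thm:main}}

By Proposition~\ref{prop:verify}, a matching with $\tau(M)=k$ is the only member of $\Omega$ that contains some set of $k$ edges. There are thus at most $\binom Nk\le N^k/k!$ such matchings. Since $|\Omega|\geq 2$, none has $k=0$. Therefore
\[
\sum_{M\in\Omega}N^{-\tau(M)}\le\sum_{k\ge1}\frac1{k!}<2 .
\]
It follows that $\log_2(1/\mu(M^*))\le\tau\log_2N+1$, and Theorem~\ref{thm:prior} gives the first claim.

For the variant we make two changes. First, in line~2 we enumerate the partial matchings of the block by increasing size, until one extends to a unique perfect matching. Its variables form an FVS of the graph of that matching, of size at most $|S^*\cap Q|$. We use the cut that the proof of Lemma~\ref{lem:cut} builds from it. This takes time $n^{O(\tau)}$ and preserves the bound on the answers outside $R$.

Second, we keep a parameter $k$, initially $1$, and a list of all $M\in\Omega$ with $\tau(M)\le k$ that agree with the answers. The list has at most $N^k$ members and can be built in time $n^{O(k)}$. Whenever it is empty, we double $k$ and rebuild it. The probabilities $p(v,r)$ are taken from the uniform distribution on the list. An answer inside $R$ removes at least half of the list, so there are at most $k\log_2N+1$ such answers for each value of $k$. Once $k\ge\tau$, the list always contains $M^*$. Hence $k<2\tau$ throughout, and the total is $O(\tau\log n)$. \qed

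\section{Proofs of Section \ref{sec:poly}}

\subsection{Proof of Theorem \ref{thm:acyclic}}

We use acyclicity through one observation.
\begin{quote}
$(\ast)$\quad If $R$ is acyclic and $\emptyset\ne R'\subseteq R$, then some variable $u$ with $M^*(u)\in R'$ appears in exactly one row of $R'$.
\end{quote}
Indeed, take for $u$ a sink of the subgraph of $G^*$ induced by the variables assigned to $R'$.

\paragraph{States.}
The procedure deletes rows and variables as it goes, and $R$ and $C$ denote the current sets. A variable is deleted only after an intervention on it, and its true row is then deleted too if it lies in $R$. Consequently, $M^*$ always assigns every row of $R$ to a variable of $C$. Let
\[
F=\{v\in C: M^*(v)\notin R\},\qquad\text{so that}\qquad |F|=|C|-|R|\le w .
\]

Let $M$ be a matching of all rows of $R$ to variables of $C$. We extend the definition of $G_M$ as follows. Its vertex set is $C$, and $u\to v$ is an edge if $v$ is matched, $u\ne v$ and $u\in\Gamma(M(v))$. The unmatched variables are called \emph{roots}. They have no incoming edges, and there are $|F|$ of them. We write $\An(v)$ and $\De(v)$ for the ancestors and descendants of $v$ in $G_M$, both including $v$. A set is \emph{closed} if it contains all children of its members.

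A \emph{state} consists of $R$, $C$ and the following data.
\begin{enumerate}
\item[(S1)] A matching $M$ of $R$ into $C$ for which $G_M$ is acyclic, with roots $t_i$, $i\in I$.
\item[(S2)] For each $i\in I$, a closed set $X_i\subseteq C$ with $t_i\in X_i$.
\item[(S3)] A set $U\subseteq C$ of \emph{candidates}, which contains $F$ if the input was acyclic.
\end{enumerate}
A candidate $g$ has \emph{weight} $2^{a(g)}$, where $a(g)=|\{i\in I:g\in X_i\}|$. We track the two quantities
\[
\Phi=\sum_{g\in U}2^{a(g)},\qquad J=\bigl|\{(i,j)\in I\times I: t_i\in X_j\}\bigr| .
\]

\paragraph{Initialization.}
Repeatedly choose a variable of $C$ that appears in exactly one unmatched row of $R$, and match it to that row. If this gets stuck, report failure. By $(\ast)$, it does not get stuck when $R$ is acyclic. A chosen variable appears in no row that remains unmatched. So it is never chosen again, and all its children were chosen before it. Hence $G_M$ is acyclic. Put $U=C$ and $X_i=C$ for all $i$. Then $\Phi\le n2^w$ and $J=|I|^2$.

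\begin{lemma}\label{lem:forced}
Suppose that the input was acyclic. In any state, for every $f\in F$ that is not a root, some root has exactly one child in $\An(f)$.
\end{lemma}

\begin{proof}
Let $R'$ be the set of rows that $M$ assigns to the matched vertices of $\An(f)$. It is nonempty because $f$ is matched. Every variable of $C$ that appears in a row of $R'$ lies in $\An(f)$.

Let $u$ be the variable given by $(\ast)$. Then $u\in\An(f)$. Also $u\neq f$, since $M^*(u)\in R$ and $M^*(f)\notin R$. So $u$ has at least one child in $\An(f)$. Each such child $v$ gives a distinct row $M(v)\in R'$ in which $u$ appears. If $u$ were matched, $M(u)$ would be one more. Since $u$ appears in only one row of $R'$, it is a root with exactly one child in $\An(f)$.
\end{proof}

\paragraph{Voting.}
In a state with $I\neq\emptyset$, the candidates vote. A candidate that is a root $t_i$ votes for $(i,\bot)$. Any other candidate $g$ votes for one pair $(i,v)$ such that $v$ is the only child of $t_i$ in $\An(g)$. If there is no such pair, $g$ is removed from $U$. By Lemma~\ref{lem:forced}, this preserves (S3). If $U$ becomes empty, report failure. That cannot happen on an acyclic input, because $|F|=|I|\geq1$.

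The \emph{chosen index} $i$ is one whose voters have the largest total weight. This weight is at least $\Phi/w$. A child $v$ of $t_i$ is \emph{dominant} if the pair $(i,v)$ receives more than half of it. There is at most one dominant child. The procedure applies one of two operations to the chosen index.

\paragraph{Reveal.}
Intervene on $t_i$, and delete it from $C$, from $U$ and from every $X_j$.
\begin{itemize}
\item If the answer is not in $R$, remove $i$ from $I$.
\item Otherwise the answer is $M(v)$ for a child $v$ of $t_i$. Delete this row, and let $v$ be the new root $t_i$. If $v$ is not dominant, also replace $X_i$ by $\De(v)$.
\end{itemize}
The graph only loses a vertex and some edges, and $v\in X_i$ because $X_i$ was closed. So the result is a state, and no weight increases. We call the answer \emph{surprising} unless it is the row of a dominant child.

\begin{lemma}\label{lem:reveal}
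A Reveal with a surprising answer multiplies $\Phi$ by at most $1-1/(4w)$ and lowers $J$ by at most $2w$.
\end{lemma}

\begin{proof}
Every voter for $i$ is a descendant of $t_i$ and so lies in $X_i$. If the answer is not in $R$, each of them is deleted or has its weight halved.

Suppose now that the answer is $M(v)$ and $v$ is not dominant. A voter for $(i,\bot)$ is deleted. A voter $g$ for $(i,v')$, with $v'$ a child other than $v$, satisfies $v\notin\An(g)$. It therefore leaves $X_i$, and its weight is halved. These voters carry at least half of the weight that voted for $i$.

In both cases $\Phi$ drops by at least $\Phi/(4w)$. The only pairs counted by $J$ that can change are those involving $i$, and there are fewer than $2w$ of them.
\end{proof}

\paragraph{Pivot.}
Call a dominant child $v$ \emph{safe} if every set $X_j$ that contains $v$ also contains $t_i$. In that case we may \emph{pivot on the row} $M(v)$: we match this row to $t_i$ instead of $v$, and let $v$ be the new root with index $i$. No intervention is performed.

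\begin{lemma}\label{lem:pivot}
A pivot produces a state and changes neither $\Phi$ nor $J$.
\end{lemma}

\begin{proof}
Write $t=t_i$. The pivot deletes the edges into $v$. It adds the edges $u\to t$, where $u$ is either $v$ or an old parent of $v$ other than $t$.

A cycle in the new graph must use a new edge $u\to t$, and it avoids the new root $v$. The rest of the cycle is then an old path from $t$ to an old parent $u\ne t$ of $v$. The second vertex $v'$ of this path is a child of $t$ with $v'\ne v$, and it is an ancestor of $v$ in the old graph. Since $v$ is dominant, some candidate $g$ voted for $(i,v)$. Then both $v$ and $v'$ lie in $\An(g)$, which contradicts the voting rule. This proves (S1).

If a new edge $u\to t$ has $u\in X_j$, then $v\in X_j$ because $X_j$ was closed, and $t\in X_j$ because $v$ is safe. So all sets stay closed. Closedness and safety also show that $t$ and $v$ lie in exactly the same sets $X_j$. This gives (S2) and shows that $J$ is unchanged. The sets $U$ and $X_j$ are untouched, so (S3) holds and $\Phi$ is unchanged.
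\end{proof}

\paragraph{The procedure.}
As long as $I\neq\emptyset$, the procedure performs \emph{rounds}. Within a round it repeatedly holds a vote, stores the resulting state together with the vote, and applies the first of the following rules that fits. A Reveal ends the round.
\begin{enumerate}
\item[(a)] If there is no dominant child, Reveal.
\item[(b)] If the dominant child $v$ is not safe, Reveal.
\item[(c)] If there has been no pivot on the row $r=M(v)$ in this round, pivot on it.
\item[(d)] Otherwise, intervene on $t_i$. If $M^*(t_i)\ne r$, Reveal in the current state. If $M^*(t_i)=r$, return to the stored state in which the pivot on $r$ was made, and Reveal there.
\end{enumerate}
A round pivots on each row at most once. It therefore takes polynomial time, and it performs at most two interventions.

\paragraph{Counting the rounds.}
Votes can only lower $\Phi$, and they do not affect $J$. By Lemma~\ref{lem:pivot}, every state stored in a round has the same $J$ as at the start of the round, and a value of $\Phi$ that is no larger.

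Under rule (a) the answer is surprising by definition. The same holds under rule (d). This is clear if $M^*(t_i)\neq r$, so suppose that $M^*(t_i)=r$. The row $r$ has changed hands exactly once in this round, and it now belongs to $v$. In the stored state, the chosen root was therefore $v$, and its dominant child had the row $r$. Since $v\neq t_i$, we have $M^*(v)\ne r$, so the Reveal in that state is surprising.

An answer that is not surprising can thus occur only under rule (b). The root then moves to $v$, and the sets $X_j$ lose only the old root. The variable $v$ lies in every set that contained the old root, and in at least one more. So $J$ increases and $\Phi$ does not.

Let $s$ be the number of rounds with a surprising answer. Before each Reveal we have $U\neq\emptyset$, so $\Phi\ge1$. Lemma~\ref{lem:reveal} gives $n2^w(1-1/(4w))^{s-1}\ge1$, and hence
\[
s\le1+4w(w\ln2+\ln n).
\]
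These rounds lower $J$ by at most $2ws$ in total, and $J$ never exceeds its initial value. At most $2ws$ rounds therefore end with an answer that is not surprising. The number of interventions is at most $2s+2ws=O(w^2(w+\log n))$, whether or not the input is acyclic.

\paragraph{Output.}
If the procedure does not fail, it reaches $I=\emptyset$. Then $M$ is a perfect matching between $C$ and $R$ with an acyclic graph, so it is the only one. Since $M^*$ also matches $C$ to $R$, the two agree. The deleted rows were revealed directly. The output is thus correct even when the input is not acyclic. \qed

\subsection{Proof of Lemma \ref{lem:width}}

For an ordering of the rows, write $R_j=\{r_1,\dots,r_j\}$ and $A_j=M^{-1}(R_j)$. Then $A_j\subseteq\Gamma(R_j)$ and $|A_j|=j$.

Let $S^*$ be a minimum FVS of $G^*$. List the true rows of the variables outside $S^*$ in a topological order of $G^*-S^*$, and then the true rows of $S^*$. Every variable of $\Gamma(R_j)$ either has its true row in $R_j$ or lies in $S^*$. Hence $|\Gamma(R_j)|\le j+\tau$, and the bags $B_j=\Gamma(R_j)\setminus A_{j-1}$ have size at most $\tau+1$. A variable $u$ lies in the bags from the first row in which it appears up to the row $M(u)$, which form a nonempty interval. If $u\to v$ is an edge of $G_M$ and $M(v)=r_j$, then $v\in B_j$, and the interval of $u$ starts no later than $j$. So $\dpw(G_M)\le\tau+1$.

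For the converse, order the variables $v_1,\dots,v_n$ by the index of their last bag, and put $r_j=M(v_j)$. Let $\ell$ be the index of the last bag of $v_j$. A variable $u\in\Gamma(R_j)\setminus A_j$ is a parent of some $v_i$ with $i\le j$, so it lies in a bag of index at most $\ell$. Its last bag has index at least $\ell$, because $u\notin A_j$. Thus $u$ lies in bag $\ell$, and $|\Gamma(R_j)|\le j+w$. \qed

\subsection{Proof of Theorem \ref{thm:poly}}

We need the following known result, which builds on \cite{acmm}.

\begin{theorem}[{\cite[Corollary 18, Remark 19 and Theorem 23]{kkk}}]\label{thm:kkk}
Given a digraph $G$ on $m\geq 2$ vertices, one can compute in polynomial time
\begin{enumerate}
\item[(i)] a partition $(A,S,A')$ of the vertices with no edge from $A'$ to $A$, with $|A|,|A'|\le4m/5$, and with $|S|=O(\dpw(G)\sqrt{\log m})$;
\item[(ii)] a directed path decomposition of width $O(\dpw(G)\log^{3/2}m)$.
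\end{enumerate}
\end{theorem}

We allow these algorithms to be randomized. By repeating them and keeping the best valid output, we may assume that the bounds on $|S|$ and on the width fail with probability at most $n^{-3}$. Correctness never depends on these bounds. Since a policy performs at most $n$ interventions, an event of probability $O(1/n)$ adds only $O(1)$ to its expected cost.

Compute any $M\in\Omega$. Lemma~\ref{lem:width} and Theorem~\ref{thm:kkk}(ii) give an ordering of the rows with $|\Gamma(R_j)|\le j+w$ for all $j$, where $w=O(\tau\log^{3/2}n)$. Let $V_j$ be the set of true variables of $R_j$.

The policy works in phases. At the start of a phase, the true variable of every row of $R_b$ is known for some $b<n$. Initially $b=0$. For $j>b$, the pair
\[
\bigl(R_j\setminus R_b,\ \Gamma(R_j)\setminus V_b\bigr)
\]
is a cut of the remaining block, and its excess is $|\Gamma(R_j)|-j\le w$. To \emph{test} $j$ means to run the procedure of Theorem~\ref{thm:acyclic} on this cut.

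First test $n$. If the test succeeds, we are done. Otherwise regard $b$ as a success, and bisect, always keeping a success at the lower end and a failure at the upper end. This needs no monotonicity. After at most $\lceil\log_2n\rceil$ tests we have a success at some $j-1$ and a failure at $j$. The success tells us the true variables of the rows of $R_{j-1}$. The true variable of $r_j$ lies in $\Gamma(R_j)\setminus V_{j-1}$, a set of size at most $w+1$, and we find it by intervening on this whole set. The phase ends with $b:=j$, and we stop if $b=n$.

The failure at $j$ shows that $G^*$ has a cycle among the variables resolved in this phase. Cycles from different phases are vertex-disjoint. So at most $\tau$ phases end in this way, and there are at most $\tau+1$ phases. The total number of interventions is
\[
O(\tau\log n)\cdot O\bigl(w^2(w+\log n)\bigr)=O(\tau^4\log^{5.5}n),
\]
and every step takes polynomial time. \qed

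\section{Proofs of Section \ref{sec:lower}}

Any digraph without self-loops is the graph of a model satisfying Assumption~\ref{ass}: take sufficiently small nonzero coefficients and non-Gaussian noises. We describe each class through one such digraph, and we name rows and matchings as in the proof of Proposition~\ref{prop:verify}.

\subsection{Proof of Theorem \ref{thm:lower}}

Let $m=\lfloor n/k\rfloor\ge3$. Let $H$ be the path $1\to2\to\dots\to m$ together with the edges $j\to1$ for $2\le j\le m$. Its cycles are $(1,\dots,j)$ for $2\le j\le m$, and any two of them meet. Its class therefore consists of the matchings $M_1,\dots,M_m$ given by
\[
M_j(v)=\begin{cases}v+1&\text{if }v<j,\\ 1&\text{if }v=j,\\ v&\text{if }v>j.\end{cases}
\]
An intervention on $v$ tells exactly whether $j>v$, $j=v$ or $j<v$. In particular, the single target $j$ determines $M_j$, so $\tau(M_j)=1$ for all $j$.

Let $c_d$ be the largest number of values of $j$ that a deterministic policy can identify within $d$ interventions, starting from any set of possible values. Then $c_0=1$ and $c_d\le2c_{d-1}+1$, so $c_d<2^{d+1}$. Put $\ell=\lfloor\log_2m\rfloor=\lfloor\log_2(n/k)\rfloor$. For uniformly random $j$, the number $T$ of interventions satisfies
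\[
\mathbb E[T]\ge\sum_{d=0}^{\ell-1}\Pr[T>d]\ge\sum_{d=0}^{\ell-1}\Bigl(1-\frac{2^{d+1}}m\Bigr)\ge\ell-2 .
\]

Now take $k$ disjoint copies of $H$ and $n-km$ isolated variables. Every member of this class has feedback vertex number $k$. A uniform member has independent uniform indices in the copies. Fix the random choices of the policy and the indices of all copies but one. What remains is a deterministic policy for that copy, so the copy receives at least $\ell-2$ interventions in expectation. Summing over the copies proves the first claim.

For the second claim, note that $M_j$ and $M_{j+1}$ differ only at the variables $j$ and $j+1$. A non-adaptive design must contain one of these two for every $j<n$. \qed

\subsection{Proof of Theorem \ref{thm:greedy}}

Let $G^*$ have the vertices $h_0,\dots,h_L$ and $a_i,b_i$ for $1\le i\le L$. For each $1\le i\le L$, its edges are
\[
h_{i-1}\to a_i\to h_i,\qquad h_{i-1}\to b_i\to h_i,\qquad h_i\to h_0 .
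\]
Every cycle passes through $h_0$, so $\tau=1$. The class consists of $M^*$, which we say has depth $0$, and of $2^d$ matchings of depth $d$ for each $1\le d\le L$. The latter correspond to the cycles that return to $h_0$ from $h_d$.

Suppose that the remaining class consists of the $Z=2^{\ell+1}-1$ matchings of depth at most $\ell$, where $\ell\ge2$. The greedy policy minimizes $q(v)=\sum_rp(v,r)^2$. There are three kinds of targets.
\begin{itemize}
\item The target $h_{\ell-1}$ has four answers, shared by $2^{\ell-1}-1$, $2^{\ell-1}$, $2^{\ell-1}$ and $2^{\ell-1}$ matchings. So $q(h_{\ell-1})\le2^{\ell-1}/Z\le2/7$.
\item A target $h_i$ with $i\le\ell-2$ has at most four answers. Two of them have probability $x=(2^\ell-2^i)/Z\ge3/8$ each. So $q(h_i)\ge2x^2+(1-2x)^2/2\ge5/16$.
\item Every other target has at most two answers, so $q\ge1/2$.
\end{itemize}
Since $5/16-2/7>2/80$, the policy chooses $h_{\ell-1}$, even with the stated estimation error. Under $M^*$ the answer is the row of $h_{\ell-1}$ itself, which leaves exactly the matchings of depth at most $\ell-2$. The policy starts at $\ell=L$ and cannot stop while $\ell\ge1$. It therefore performs at least $L/2=(n-1)/6$ interventions. \qed

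This class also shows how widely the benchmark can vary. In a matching of depth $L$, rerouting the cycle between $a_i$ and $b_i$ changes only the rows of $h_{i-1}$, $a_i$ and $b_i$. These $L$ triples are disjoint, so such a matching has $\tau(M)\ge L$.

\section{Proof of Theorem \ref{thm:bayes}}

We implement lines 2 and 4 of Algorithm~\ref{alg:main} approximately. Let $S^*$ be a minimum FVS of $G^*$.

\paragraph{Cuts.} In a block $(P,Q)$ of size $m$ that reaches line~2, compute any perfect matching $M$. Lemma~\ref{lem:width}, applied to the block, gives $\dpw(G_M)\le|S^*\cap Q|+1\le2|S^*\cap Q|$. Take the partition $(A,S,A')$ from Theorem~\ref{thm:kkk}(i). Then $R=M(A)$ and $C=A\cup S$ form a cut of excess $O(|S^*\cap Q|\sqrt{\log n})$. Both resulting blocks have size at most $4m/5$, so the recursion has depth $O(\log n)$. As in the proof of Theorem~\ref{thm:prior}, there are $O(\tau\log^{3/2}n)$ answers outside $R$.

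\paragraph{Targets.} Conditioning on an answer deletes a row and a column from the matrix of scores, in which the entries with $v\notin\Gamma(r)$ are zero. Each $p(v,r)$ is thus $\theta(v,r)$ times a ratio of two permanents of nonnegative matrices. Such permanents admit a fully polynomial randomized approximation scheme \cite{jsv}. With probability $1-O(1/n)$, we can therefore estimate all the probabilities needed in the execution within $1/8$.

Choose the variable $v\in C$ whose largest estimate over $r\in R$ is smallest. By Lemma~\ref{lem:pigeon}, this variable has $p(v,r)\le3/4$ for all $r\in R$. There are then at most $\log_{4/3}(1/\mu(M^*))$ answers inside $R$. Failures of the randomized subroutines add $O(1)$ to the expected cost, and the first claim follows.

\paragraph{Comparison with the best policy.} For $M^*\sim\mu$, the expected cost is
\[
O\bigl(H(\mu)+\mathbb E[\tau]\log^{3/2}n\bigr),
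\]
where $H(\mu)$ is the entropy in bits. Every policy has expected cost at least $\mathbb E[\tau]$, by Proposition~\ref{prop:verify}. Once its random choices are fixed, its sequences of answers form a prefix code for $\Omega$ over an alphabet of size $n$. Its expected cost is therefore also at least $H(\mu)/\log_2n$. These two lower bounds give the ratio $O(\log^{3/2}n)$. \qed

\end{document}
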